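\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,adjustbox}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\An}{\mathcal{A}_n}
\newcommand{\pv}{p_{\rm val}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks
\title{The sharp price of filtering permutations in permutation-augmented regression tests}
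\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan's permutation-augmented linear model regression test (PALMRT) has type I error below $2\alpha$ for every fixed design and all exchangeable errors, provided that its permutations are drawn uniformly. Uniform permutations can make the augmented regressions collinear and the test powerless, and Guan asked whether filtering out the offending permutations could help. Later work justified this when the retained permutations form a group. We remove that requirement. A filter may depend on the design in any way, as long as it works with even permutations and treats a permutation and its inverse alike. If it keeps a fraction $q\le 1/2$ of them, the worst-case type I error over all such filters and all of Guan's paired statistics is $2\alpha\{1+\Theta(\delta)\}$, where
\[
\delta=\sqrt{\frac{\log(2/q)}{\alpha^2n}}+\sqrt{\frac{\log(e/\alpha)}{\alpha qn}},
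\]
for $\alpha\le 1/20$ and $\delta\le 1/6$. The upper bound holds in finite samples with explicit constants. Both terms are necessary, logarithms included. Thus, at a fixed level, every filter is asymptotically harmless if and only if $qn\to\infty$. As a consequence, the filtered test detects effects on the scale of the least-squares standard error once a fraction of order $1/n$ of the permutations is well conditioned. The unfiltered test is powerless once a fraction above $2\alpha$ is collinear.
\end{abstract}

\section{Introduction}

We study the linear model
\begin{equation}\label{eq:model}
y=x\beta+Z\theta+\eps,
\end{equation}
where the feature of interest $x\in\real^n$ and the covariates $Z\in\real^{n\times p}$ are fixed. The goal is to test $H_0:\beta=0$ with a finite-sample guarantee, under one assumption on the noise.

\begin{assumption}\label{ass:exch}
The law of $(\eps_1,\ldots,\eps_n)$ is invariant under permutations of the coordinates.
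\end{assumption}

Classical residual permutation methods, such as that of \citet{FL83}, carry no such guarantee. The cyclic permutation test of \citet{LB21} does, but needs $n>(1/\alpha-1)p$. The residual permutation test of \citet{WWW25} needs only $n>2p$ and uses a specially built group of permutations. \citet{Guan24} proposed PALMRT, which draws permutations $\pi$ uniformly and compares the regressions $y\sim x+Z+Z_\pi$ and $y\sim x_\pi+Z+Z_\pi$. The main theorem of that paper bounds the type I error by $2\alpha$, for this comparison and for every paired statistic with the same transferability property.

Uniform sampling has a cost. When $x$ lies in the span of $(x_\pi,Z,Z_\pi)$, the comparison cannot favor $x$, however strong the signal. Guan observed the resulting loss of power in a sparse design. The discussion in arXiv:2309.05482 asks whether it can be repaired by filtering the permutations to avoid near collinearity. Two later papers pursue this idea within groups. \citet{WWWZ25} hold a chosen set of rows fixed and permute the others. \citet{LZZ26} prove the $2\alpha$ bound for every subgroup, show that the factor $2$ is sharp, and search for good subgroups. The well-conditioned permutations do not usually form a group, and filtering without one is known to be dangerous. For example, balanced permutations can give p-values that are much too small \citep{SKO09}. \citet{RBCT23} validate classical permutation tests with arbitrary sampling laws by composing each draw with the inverse of an extra draw, but the composed permutations need not pass the filter.

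In this paper we determine what filtering costs. Theorem~\ref{thm:main} extends Guan's theorem from the uniform law to every law that is invariant under inversion. For a filter with acceptance rate $q$, it gives explicit bounds that depend only on $(\alpha,q,n)$. Theorem~\ref{thm:sharp} shows that the excess over $2\alpha$ is of the right order in all three parameters. Section~\ref{sec:power} then answers the question about power in the affirmative. Table~\ref{tab:summary} compares the guarantees.

The proofs combine the tournament count of \citet{BCRT21} and \citet{Guan24} with ideas from the study of product-free sets in the alternating group, notably those of \citet{Gow08} and \citet{Ebe16}. Section~\ref{sec:proof} says which step comes from where.

\begin{table}[t]
\caption{Sampling laws under which paired permutation tests have a finite-sample guarantee. The quantities $\lambda(\mu)$ and $\delta$ are defined in eq.~\eqref{eq:lambda} and eq.~\eqref{eq:delta}. The last row requires $\delta\le1/6$, and its excess term is of optimal order.}\label{tab:summary}
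\centering
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{|l|l|l|}\hline
Source & Law of the permutations & Worst-case type I error\\\hline
\citet{Guan24} & uniform on all permutations & $<2\alpha$\\\hline
\citet{WWWZ25} & uniform, with chosen rows fixed & $\le 2\alpha$\\\hline
\citet{LZZ26} & uniform on any subgroup & $\le2\alpha$\\\hline
Theorem~\ref{thm:main}(i) & any symmetric law $\mu$ & $<2\alpha+\lambda(\mu)$; $\lambda=0$ in the rows above\\\hline
Theorem~\ref{thm:main}(ii) & any $q$-filtered law & $<2\alpha+\sqrt{(1-q)/\{q(n-1)\}}$\\\hline
Theorem~\ref{thm:main}(iii) & any $q$-filtered law & $<2\alpha(1+12\delta)$\\\hline
\end{tabular}
\end{adjustbox}
\end{table}

\section{Conformal test via filtered permutations}

\subsection{Construction of filtered PALMRT}

Let $\Sn$ be the group of permutations of $[n]=\{1,\ldots,n\}$, let $\An$ be the subgroup of even permutations, and let $\pi_0$ be the identity. We write $\pi\sigma$ for $\pi\circ\sigma$. For a vector $v$, put $v_\pi=(v_{\pi(1)},\ldots,v_{\pi(n)})$, so that $(v_\pi)_\sigma=v_{\pi\sigma}$. Matrices are permuted by rows. The orthogonal projection onto the span of the columns listed in $*$ is $H^{*}$. For a permutation $\pi_b$, PALMRT compares
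\begin{equation}\label{eq:pair}
T_{0b}=\|(I-H^{x_{\pi_b}ZZ_{\pi_b}})y\|_2^2
\quad\text{with}\quad
T_{b0}=\|(I-H^{xZZ_{\pi_b}})y\|_2^2 .
\end{equation}
We keep this comparison and change only the law $\mu$ of $\pi_b$. This law may depend on $(x,Z)$, but not on $y$. We call $\mu$ \emph{symmetric} if $\mu(\pi)=\mu(\pi^{-1})$ for all $\pi$. For $0<q\le1$, we call it \emph{$q$-filtered} if it is symmetric, is supported on $\An$, and satisfies
\[
\mu(\pi)\le \frac{1}{q|\An|}\qquad\text{for all }\pi .
\]
Two sampling schemes produce such laws.
\begin{itemize}
\item \emph{Rejection.} Draw $\pi$ uniformly from $\An$ and accept it with probability $a(\pi)=a(\pi^{-1})$. If the overall acceptance rate is at least $q$, the accepted permutation has a $q$-filtered law. Every $q$-filtered law arises in this way.
\item \emph{Best of $\ell$.} Draw $\ell$ permutations uniformly from $\An$. Keep the first one that maximizes a given score, where the score takes the same value at $\pi$ and $\pi^{-1}$. The law is $(1/\ell)$-filtered, so no acceptance rate has to be estimated.
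\end{itemize}
A natural score measures collinearity. Assume that $\tilde x=(I-H^Z)x$ is nonzero, and set
\begin{equation}\label{eq:score}
c(\pi)=\|(I-H^{x_\pi ZZ_\pi})x\|_2^2,\qquad
R(\pi)=\frac{\min\{c(\pi),c(\pi^{-1})\}}{\|\tilde x\|_2^2}\in[0,1].
\end{equation}
If $c(\pi_b)=0$, the span of $(x_{\pi_b},Z,Z_{\pi_b})$ contains that of $(x,Z,Z_{\pi_b})$. Then $T_{b0}\ge T_{0b}$ for every $y$, and this draw adds at least $1/2$ to the numerator of the p-value in Algorithm~\ref{alg:test}.

\begin{algorithm}
\caption{PALMRT with a general permutation law}\label{alg:test}
\begin{algorithmic}[1]
\Require data $(y,x,Z)$, a symmetric law $\mu$, and a number of permutations $B\ge1$.
\For{$b=1,\ldots,B$}
\State Draw $\pi_b\sim\mu$, independently of $y$ and of the earlier draws.
\State Compute $(T_{0b},T_{b0})$ and $\omega_b=\one\{T_{b0}>T_{0b}\}+\frac12\one\{T_{b0}=T_{0b}\}$.
\EndFor
\State \textbf{return} $\pv=(1+\sum_{b=1}^B\omega_b)/(B+1)$.
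\end{algorithmic}
\end{algorithm}

\subsection{An example differentiating PALMRT and filtered PALMRT}

\begin{example}\label{ex:paired}
Take the paired design of \citet{Guan24}. With $e_i$ denoting the coordinate vectors, $x=e_1+e_2$ and the columns of $Z$ are $e_1+e_i$ for $i\in D=\{3,\ldots,p+2\}$.

Suppose that $\pi(2)\in D$ and that $\pi(i)\in D$ for some $i\in D$. Then $e_2-e_i$ is a difference of two columns of $Z_\pi$. Since $x=(e_1+e_i)+(e_2-e_i)$, we get $c(\pi)=0$. A uniform permutation has this property with probability at least $(p/n)(1-e^{-p(p-1)/n})$. As $B\to\infty$, the PALMRT p-value is therefore at least half of this number, for all $y$. At $n=100$ and $p=15$ the resulting bound exceeds $0.065$, which explains the failure at level $0.05$ reported by Guan.

Now accept an even $\pi$ when both $\pi(2)$ and $\pi^{-1}(2)$ exceed $p+2$. The acceptance rate is $q=(n-p-2)^2/\{n(n-1)\}$. For an accepted $\pi$, the second row of $(x_\pi,Z,Z_\pi)$ vanishes while $x_2=1$. Hence $c(\pi)\ge1$, likewise $c(\pi^{-1})\ge1$, and $R(\pi)\ge1/2$. The p-value now equals $1/(B+1)$ for all large $|\beta|$. The accepted permutations do not form a group, yet Theorem~\ref{thm:main}(ii) bounds the type I error by $2\alpha+\sqrt n/(n-p-2)$.
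\end{example}

This design is simple enough that one could also find a suitable subgroup by inspection. The results below need no such structure.

\section{Type I error control guarantee}\label{sec:typeI}

Under $H_0$, the statistics in eq.~\eqref{eq:pair} can be written as
\begin{equation}\label{eq:general}
T_{0b}=T(\pi_0,\pi_b;\eps),\qquad T_{b0}=T(\pi_b,\pi_0;\eps),
\end{equation}
with $T(\pi_1,\pi_2;\eps)=\|(I-H^{x_{\pi_2}Z_{\pi_2}Z_{\pi_1}})\eps\|_2^2$. We suppress the dependence of $T$ on the design. Reordering the rows shows that this function satisfies Guan's transferability condition.

\begin{condition}\label{cond:transfer}
For all $\pi_1,\pi_2,\sigma\in\Sn$ and $\eps\in\real^n$, we have $T(\pi_1,\pi_2;\eps_\sigma)=T(\pi_1\sigma^{-1},\pi_2\sigma^{-1};\eps)$.
\end{condition}

For a symmetric law $\mu$, the matrix $\mathcal K=(\mu(hg^{-1}))_{g,h\in\Sn}$ is symmetric and stochastic. Define
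\begin{equation}\label{eq:lambda}
\lambda(\mu)=\max\{0,-\lambda_{\min}(\mathcal K)\},
\end{equation}
where $\lambda_{\min}$ is the smallest eigenvalue. Define also
\begin{equation}\label{eq:delta}
\delta=\delta(\alpha,q,n)=\delta_1+\delta_2,\qquad
\delta_1=\sqrt{\frac{\log(2/q)}{\alpha^2n}},\qquad
\delta_2=\sqrt{\frac{\log(e/\alpha)}{\alpha qn}} .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:exch} hold and let $\mu$ be symmetric. Run Algorithm~\ref{alg:test} with paired statistics that, under $H_0$, have the form \eqref{eq:general} for a measurable $T$ satisfying Condition~\ref{cond:transfer}. The following hold for all $B\ge1$ and $0<\alpha\le1/2$, with probabilities taken over the noise and the permutations.
\begin{enumerate}
\item[(i)] $\bP_{H_0}[\pv\le\alpha]<2\alpha+\lambda(\mu)$.
\item[(ii)] If $n\ge9$ and $\mu$ is $q$-filtered, then $\lambda(\mu)\le\sqrt{(1-q)/\{q(n-1)\}}$.
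\item[(iii)] If $n\ge9$, $\mu$ is $q$-filtered and $\delta\le1/6$, then $\bP_{H_0}[\pv\le\alpha]<2\alpha(1+12\delta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\mu$ is uniform on $\Sn$ or on a subgroup, then $\mathcal K$ is an orthogonal projection and $\lambda(\mu)=0$. So part (i) contains Guan's theorem and, on letting $B\to\infty$, the $2\alpha$ bound for subgroups. It also gives the bound $2\alpha$ for laws such as $\mu(\pi)\propto\exp(-\|Z-Z_\pi\|_F^2)$, since Gaussian kernels are positive semidefinite. For any other symmetric law, the corrected p-value $\pv+\bar\lambda/2$ has Guan's guarantee whenever $\bar\lambda\ge\lambda(\mu)$. Part (ii) supplies such a $\bar\lambda$ for every filter.
\end{remark}

\begin{remark}
Neither symmetry nor the restriction to even permutations can be dropped. First let $\mu$ be uniform on a set $F\subset\An$ with $F\cap F^{-1}=\emptyset$, which may contain almost half of $\An$. The statistic $T=\one\{\pi_2\pi_1^{-1}\in F\}$ then gives $\pv=1/(B+1)$ always. Next let $\mu$ be uniform on the odd permutations, let $\eps$ be a uniformly random arrangement of $[n]$, and let $T$ be the sign of the arrangement $\eps_{\pi_1^{-1}}$. Then $\pv=1/(B+1)$ with probability $1/2$.
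\end{remark}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Think of the permutations as players in a tournament, where $g$ meets $\pi g$ with weight $\mu(\pi)$. Exchangeability makes the observed player uniform, and the p-value estimates the fraction of games that this player loses. Each game inside a set $E$ of players is lost by a member of $E$. So a large set of players who rarely lose must contain few games, and we need a lower bound on the number of games inside an arbitrary set. The smallest eigenvalue gives (i), and the large dimension of the irreducible representations of $\An$ gives (ii). For (iii), only the $(n-1)$-dimensional representation matters. Its contribution is a sum of products of three centered one-point marginals. A product is negative only if one of its factors is, and the negative parts of these marginals are much smaller than Parseval's identity suggests.
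\end{proof}

The complete proof is in Section~\ref{sec:proof}. Part (iii) is stronger than (ii) when $\alpha$ and $q$ are both small. For instance, if $q=n^{-1/2}$, the bound from (ii) is $(2+o(1))\alpha$ only for $\alpha\gg n^{-1/4}$, whereas (iii) reaches $\alpha\gg n^{-1/2}\log n$. The next theorem shows that (iii) cannot be improved except in its constant.

\begin{theorem}\label{thm:sharp}
There are absolute constants $c_*>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1/n\le\alpha\le1/20$ and $0<q\le1/2$. Then there exist a $q$-filtered law, a statistic satisfying Condition~\ref{cond:transfer}, and exchangeable noise such that, for all sufficiently large $B$,
\[
\bP_{H_0}[\pv\le\alpha]\ \ge\ 2\alpha\{1+c_*\min(\delta,1)\}.
\]
\end{theorem}

Together, the two theorems locate the boundary of safe filtering.

\begin{corollary}\label{cor:iff}
Let $\alpha_n\in[1/n,1/20]$ and $q_n\in(0,1/2]$. The bound $\bP_{H_0}[\pv\le\alpha_n]\le(2+o(1))\alpha_n$ holds uniformly over all $q_n$-filtered laws, all statistics satisfying Condition~\ref{cond:transfer}, all exchangeable noise laws and all $B$ if and only if
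\[
\frac{\alpha_n^2\,n}{\log(2/q_n)}\to\infty\qquad\text{and}\qquad\frac{\alpha_nq_n\,n}{\log(e/\alpha_n)}\to\infty .
\]
For fixed $\alpha$ the condition is $q_nn\to\infty$. For fixed $q$ it is $\alpha_n\sqrt n\to\infty$.
\end{corollary}

This boundary concerns the worst filter. If the selection is spread over blocks of rows, the overall acceptance rate can be exponentially small, even when each choice depends on the earlier ones.

\begin{proposition}\label{prop:blocks}
Partition $[n]$ into blocks of size at least $m\ge9$. Generate an even permutation of each block in turn. Suppose that, given the earlier blocks, each has density at most $1/q$ with respect to the uniform law on the even permutations of its block. Combine them into $\pi$, and replace $\pi$ by $\pi^{-1}$ with probability $1/2$. The resulting law satisfies $\lambda(\mu)\le\sqrt{(1-q)/\{q(m-1)\}}$.
\end{proposition}

Theorem~\ref{thm:sharp} and Proposition~\ref{prop:blocks} are proved in Appendix~\ref{app:proofs}.

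\section{Power and confidence interval construction}\label{sec:power}

We return to the least-squares statistics \eqref{eq:pair}. If more than a fraction $2\alpha$ of all permutations have $c(\pi)=0$, the probability that unfiltered PALMRT rejects at threshold $\alpha$ tends to zero as $B\to\infty$, uniformly in $y$. Filtering on the score \eqref{eq:score} removes this obstruction.

\begin{proposition}\label{prop:power}
Let $\mu$ be supported on $\{\pi:R(\pi)\ge t\}$ for some $t>0$. Suppose that $\bE(v^\top\eps)^2\le\sigma^2\|v\|_2^2$ for all $v\in\real^n$, and that $B+1\ge2/\alpha$. Then, for all $\theta$ and all $\beta\ne0$,
\[
\bP_{\beta,\theta}[\pv>\alpha]\le\frac{32\,\sigma^2}{\alpha\,t^2\beta^2\|\tilde x\|_2^2}.
\]
\end{proposition}

For uncorrelated errors of variance $\sigma^2$, the ratio $\sigma/\|\tilde x\|_2$ is the least-squares standard error of $\beta$. Let $q$ be the fraction of even permutations with $R(\pi)\ge t$, and let $\mu$ be uniform on them. By Theorem~\ref{thm:main}, each of the following tests has type I error below $\alpha$ itself when $n\ge9$:
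\begin{itemize}
\item reject when $\pv\le\alpha/4$, provided that $q\ge4/\{\alpha^2(n-1)\}$;
\item reject when $\pv\le\alpha/6$, provided that $\delta(\alpha/6,q,n)\le1/6$.
\end{itemize}
Both detect effects of $C_\alpha/t$ standard errors, where $C_\alpha$ depends only on $\alpha$ and the desired power. For fixed $\alpha$, it is therefore enough that a fraction of order $1/n$ of the permutations be well conditioned, whatever the design.

The second test requires $\log(1/q)$ to be at most a constant multiple of $\alpha^2n$. No method can avoid a requirement of this form.

\begin{proposition}\label{prop:alltests}
Let $1/n\le\alpha\le1/20$. There is a design with the following two properties. First, a fraction at least $\exp(-18\alpha^2n)$ of the even permutations have $R(\pi)=1$. Second, if a test has level $\alpha$ for all $\theta$ and all exchangeable noise laws, then for every $\beta$ and every exchangeable noise law, its power is at most $1/2$ for some $\theta$.
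\end{proposition}

Since $\mu$ does not depend on $y$, the test can be inverted as in \citet{Guan24}, and the exact algorithm given there applies to the filtered permutations without change. Let $\pv(\beta')$ be the p-value computed from $y-x\beta'$, and let ${\rm CI}_\alpha$ be the smallest closed interval containing $\{\beta':\pv(\beta')>\alpha\}$.

\begin{corollary}\label{cor:CI}
Under the conditions of Theorem~\ref{thm:main}(i), $\bP[\beta\in{\rm CI}_\alpha]>1-2\alpha-\lambda(\mu)$. Under those of Theorem~\ref{thm:main}(iii), $\bP[\beta\in{\rm CI}_\alpha]>1-2\alpha(1+12\delta)$. If $\mu$ is supported on $\{\pi:R(\pi)>0\}$ and $\alpha(B+1)\ge1$, then ${\rm CI}_\alpha$ is bounded for every $y$.
\end{corollary}

The proofs for this section are also in Appendix~\ref{app:proofs}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $G$ be a subgroup of $\Sn$ that contains the support of $\mu$. The matrix $\mathcal K$ is block diagonal over the cosets of $G$, with identical blocks, so it suffices to work on $G$. Let $g$ be uniform on $G$ and let $\pi\sim\mu$ be independent of $g$. For $E\subset G$, write
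\[
s=|E|/|G|,\qquad \Gamma(E)=\bP[g\in E,\ \pi g\in E].
\]

The first proposition converts a lower bound on $\Gamma$ into a type I error bound. Its counting step is a weighted form of the argument of \citet{BCRT21} and \citet{Guan24}. The passage through convex functions is in the spirit of the p*-values of \citet{Wang24}, which \citet{Gas26} has applied to the jackknife+.

\begin{proposition}\label{prop:count}
Suppose that $\Gamma(E)\ge\xi s^2-\eta s$ for all $E\subset G$, where $0<\xi\le1$ and $\eta\ge0$. Then $\bP_{H_0}[\pv\le\alpha]<(2\alpha+\eta)/\xi$.
\end{proposition}

\begin{proof}
We may assume that $2\alpha+\eta\le\xi$ and $\alpha(B+1)\ge1$, since the claim is trivial otherwise. By Assumption~\ref{ass:exch}, we may replace $\eps$ by $\eps_{g^{-1}}$, with $g$ uniform on $G$ and independent of everything else. From now on we condition on $\eps$. By Condition~\ref{cond:transfer}, $\omega_b=W(g,\pi_bg)$, where
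\[
W(g,h)=\one\{T(h,g;\eps)>T(g,h;\eps)\}+\tfrac12\one\{T(h,g;\eps)=T(g,h;\eps)\}.
\]
Note that $W(g,h)+W(h,g)=1$ for all $g$ and $h$, including $g=h$. Given $g$, the $\omega_b$ are i.i.d.\ with mean $Q=\sum_\pi\mu(\pi)W(g,\pi g)$.

Because $\mu$ is symmetric, $(g,\pi g)$ and $(\pi g,g)$ have the same law. Hence, for every $E\subset G$,
\[
\bE[Q\one_E(g)]\ge\bE[\one_E(g)\one_E(\pi g)W(g,\pi g)]=\Gamma(E)/2 .
\]
Taking $E=\{Q<t\}$ for $t\ge0$ and maximizing over $s$, we obtain
\begin{equation}\label{eq:stoploss}
\bE(t-Q)_+\le ts-\frac{\xi s^2-\eta s}{2}\le\frac{(t+\eta/2)^2}{2\xi}.
\end{equation}

Put $N=\sum_b\omega_b$ and $a=(2\alpha+\eta/2)(B+1)-3/2$, so that $1/2\le a\le B-1/2$. Let $\Psi(u)=\bE\{a-{\rm Bin}(B,u)\}_+$. A $[0,1]$-valued variable is dominated in the convex order by the Bernoulli variable with the same mean, and this order is preserved by independent sums. Thus $\bE(a-N)_+\le\bE\Psi(Q)$.

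The function $\Psi$ is a Bernstein polynomial of a convex nonincreasing function, so it is convex and nonincreasing on $[0,1]$. It satisfies $\Psi(0)=a$, $\Psi(1)=0$, $|\Psi'(0)|\le B$ and
\[
\int_0^1\Psi(u)\,du=\frac1{B+1}\sum_{j=0}^B(a-j)_+\le\frac1{B+1}\int_{-1/2}^\infty(a-u)_+\,du=\frac{(a+1/2)^2}{2(B+1)} .
\]
We can write $\Psi(u)=\int(t-u)_+\,\varpi(dt)$, where the measure $\varpi$ has density $\Psi''$ on $(0,1)$ and mass $|\Psi'(1)|$ at $1$. Its moments of order $0$, $1$ and $2$ are $|\Psi'(0)|$, $\Psi(0)$ and $2\int_0^1\Psi$. Integrating eq.~\eqref{eq:stoploss} against $\varpi$ gives
\[
\bE(a-N)_+\le\frac1{2\xi}\left\{\frac{(a+1/2)^2}{B+1}+\eta a+\frac{\eta^2B}4\right\}
\le\frac{\{a+1/2+\eta(B+1)/2\}^2}{2\xi(B+1)}=\frac{2d^2}{\xi(B+1)},
\]
where $d=(\alpha+\eta/2)(B+1)-1/2>0$. The event $\pv\le\alpha$ is the event $a-N\ge d$. By Markov's inequality, its probability is at most
\[
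\frac{2d}{\xi(B+1)}=\frac1\xi\left(2\alpha+\eta-\frac1{B+1}\right).
\]
This bound does not depend on $\eps$, so the claim follows.
\end{proof}

To bound $\Gamma$, we use Fourier analysis on $G$. For an irreducible unitary representation $\rho$ of dimension $d_\rho$, a function $u$ and a law $\nu$, let $\hat u(\rho)=\bE[u(g)\rho(g)]$ and $\hat\nu(\rho)=\sum_h\nu(h)\rho(h)$. By symmetry of $\mu$, we have $\widehat{\mathcal Ku}(\rho)=\hat\mu(\rho)\hat u(\rho)$. So the eigenvalues of $\mathcal K$ are those of the matrices $\hat\mu(\rho)$. For $u=\one_E$, Plancherel's formula gives
\begin{equation}\label{eq:plancherel}
\Gamma(E)=\sum_\rho d_\rho\tr\{\hat u(\rho)^*\hat\mu(\rho)\hat u(\rho)\},\qquad
\sum_\rho d_\rho\|\hat u(\rho)\|_F^2=s .
\end{equation}
If a law $\nu$, symmetric or not, has density at most $1/q$ with respect to the uniform law on $G$, then the density has mean square at most $1/q$. Therefore
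\begin{equation}\label{eq:parseval}
\sum_{\rho\text{ nontrivial}}d_\rho\|\hat\nu(\rho)\|_F^2\le\frac{1-q}{q}.
\end{equation}

We need two published results.
\begin{itemize}
\item \citet{Ras77}: for $n\ge9$, every irreducible representation of $\Sn$ has dimension at least $n(n-3)/2$, except the trivial one, the standard one of dimension $n-1$, and their products with the sign. On restriction to $\An$, an irreducible representation stays irreducible or splits into two of equal dimension. It follows that every irreducible representation of $\An$ other than the trivial and standard ones has
\begin{equation}\label{eq:dims}
d_\rho\ge n(n-3)/4\ge n^2/6\ge n-1 .
\end{equation}
\item \citet{CLL06}: if $\sigma$ is uniform on $\Sn$ and $F$ is a nonnegative $n\times n$ matrix, then
\begin{equation}\label{eq:CLL}
\bE\prod_{j=1}^nF_{\sigma(j),j}\le\prod_{j=1}^n\Big(\frac1n\sum_{i=1}^nF_{ij}^2\Big)^{1/2}.
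\end{equation}
\end{itemize}

For a law $\nu$ on $\An$, let $D_\nu$ be the matrix with entries $\nu\{\sigma:\sigma(j)=i\}-1/n$. It annihilates the constant vectors. On their orthogonal complement it acts as the Fourier coefficient of $\nu$ at the standard representation. Let $D_\nu^-$ be the matrix with entries $\max\{-(D_\nu)_{ij},0\}$.

\begin{proposition}\label{prop:negative}
Let $n\ge9$, and let $\nu$ have density at most $1/q$ with respect to the uniform law on $\An$. Then
\[
\|D_\nu\|_F^2\le\frac1{q(n-1)},\qquad\|D_\nu^-\|_F^2\le\frac{4\log(2/q)}{n}.
\]
\end{proposition}

\begin{proof}
The first bound follows from eq.~\eqref{eq:parseval}. For the second, write $C=D_\nu^-$, $\bar C=n^{-1}\sum_{i,j}C_{ij}$ and $X(\sigma)=\sum_jC_{\sigma(j),j}$. Then
\[
\bE_\nu X=\sum_{i,j}C_{ij}\{1/n+(D_\nu)_{ij}\}=\bar C-\|C\|_F^2 .
\]
Let $t>0$. Apply eq.~\eqref{eq:CLL} with $F_{ij}=e^{-tC_{ij}}$, and use $e^{-z}\le1-z+z^2/2$ for $z\ge0$ together with $1+z\le e^z$. For $\sigma$ uniform on $\Sn$, this gives
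\[
\bE e^{-tX}\le\exp\big(-t\bar C+t^2\|C\|_F^2/n\big).
\]
The density of $\nu$ with respect to the uniform law on $\Sn$ is at most $2/q$. By Jensen's inequality,
\[
\exp\big(-t\bar C+t\|C\|_F^2\big)\le\bE_\nu e^{-tX}\le\frac2q\exp\big(-t\bar C+t^2\|C\|_F^2/n\big).
\]
Taking $t=n/2$ yields $n\|C\|_F^2/4\le\log(2/q)$.
\end{proof}

The next proposition is a one-sided mixing inequality of the kind proved by \citet{Ebe16}. His theorem requires the pairwise products of three densities to be much larger than $(\log n)^7/n$. We follow him in reducing to the standard representation, a step he credits to Ellis and Green, and in using eq.~\eqref{eq:CLL}. A separation of the marginals by sign and size appears in \citet{KLM24}. We need the exact logarithms, so we give a direct proof.

\begin{proposition}\label{prop:mixing}
Let $n\ge9$ and let $\mu$ be $q$-filtered. For every nonempty $E\subset G=\An$,
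\[
\Gamma(E)\ge s^2-s\left\{2\sqrt{\frac{\log(2/q)}n}+4\sqrt{\frac{s\log(2/s)}{qn}}+\frac{\sqrt6}{n\sqrt q}\right\}.
\]
\end{proposition}

\begin{proof}
We bound the terms of eq.~\eqref{eq:plancherel}. The trivial representation contributes $s^2$. If $\rho$ is neither trivial nor standard, then $\|\hat\mu(\rho)\|_{\rm op}\le\sqrt6/(n\sqrt q)$ by eq.~\eqref{eq:parseval} and eq.~\eqref{eq:dims}. These representations together contribute at least $-s\sqrt6/(n\sqrt q)$.

Let $\nu$ be uniform on $E$, so that its density is at most $1/s$. The standard representation contributes
\[
(n-1)s^2\tr(D_\nu^\top D_\mu D_\nu)=(n-1)s^2\sum_{i,j,k}(D_\nu)_{ij}(D_\mu)_{ik}(D_\nu)_{kj}.
\]
Every negative summand has a negative factor. Also, $\sum_{i,j,k}|U_{ij}V_{ik}W_{kj}|\le\|U\|_F\|V\|_F\|W\|_F$ for any matrices $U,V,W$. The contribution is therefore at least
\[
-(n-1)s^2\Big\{\|D_\mu^-\|_F\|D_\nu\|_F^2+2\|D_\nu^-\|_F\|D_\nu\|_F\|D_\mu\|_F\Big\}.
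\]
By Proposition~\ref{prop:negative}, applied to both $\mu$ and $\nu$, this is at least
\[
-2s\sqrt{\frac{\log(2/q)}n}-4s\sqrt{\frac{s\log(2/s)}{qn}} .\qedhere
\]
\end{proof}

\subsection{Completing the proof}

\emph{Part (i).} Take $G=\Sn$ and write $\one_E=s+u_0$. Then $u_0$ has mean zero and mean square $s(1-s)$. As in Hoffman's ratio bound \citep[see][]{Hae21},
\[
\Gamma(E)=s^2+\bE[u_0(g)(\mathcal Ku_0)(g)]\ge s^2-\lambda(\mu)s .
\]
Apply Proposition~\ref{prop:count} with $\xi=1$ and $\eta=\lambda(\mu)$.

\emph{Part (ii).} This is the multiplicity argument of \citet{SX91} and \citet{Gow08}. Take $G=\An$. Every nontrivial irreducible representation has $d_\rho\ge n-1$. By eq.~\eqref{eq:parseval}, every eigenvalue of $\hat\mu(\rho)$ then has absolute value at most $\sqrt{(1-q)/\{q(n-1)\}}$.

\emph{Part (iii).} Let $\phi(s)=\sqrt{s\log(e/s)}$. On $(0,1]$, the function $\phi$ is increasing and $\phi(s)/s$ is decreasing. Hence
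\[
\sqrt{s\log(2/s)}\le\phi(s)\le\phi(2\alpha)\{1+s/(2\alpha)\}.
\]
Set
\[
\gamma=\frac{4\phi(2\alpha)}{\sqrt{qn}}\le4\sqrt2\,\alpha\delta_2,\qquad
\eta_0=2\sqrt{\frac{\log(2/q)}n}+\frac{\sqrt6}{n\sqrt q}\le2\alpha\delta_1+\sqrt6\,\alpha\delta_2^2 .
\]
Proposition~\ref{prop:mixing} gives $\Gamma(E)\ge\xi s^2-\eta s$ with $\xi=1-\gamma/(2\alpha)$ and $\eta=\eta_0+\gamma$. Since $\delta_2\le1/6$, we have $\xi\ge1/2$. By Proposition~\ref{prop:count},
\[
\bP_{H_0}[\pv\le\alpha]-2\alpha<\frac{\eta_0+2\gamma}{\xi}
\le2\alpha\Big\{2\delta_1+\Big(\frac{\sqrt6}6+8\sqrt2\Big)\delta_2\Big\}\le24\alpha\delta .
\]
This completes the proof.\qed

\section{Discussions}

The guarantee of PALMRT does not rest on the sampled permutations forming a group. In large samples an analyst may discard almost all of them by any design-based rule that respects parity and inversion, and the type I error stays close to its unfiltered bound. The price is of order $(qn)^{-1/2}$ at a fixed level, and Corollary~\ref{cor:iff} gives the exact range of levels and acceptance rates in which it is negligible.

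The results have limits. They keep the factor $2$, which is sharp already for subgroups \citep{LZZ26}. The price matters in small samples: for best-of-two sampling, the bound in Theorem~\ref{thm:main}(ii) is about $0.01$ at $n=10^4$ but about $0.1$ at $n=100$. A law with $\lambda(\mu)=0$ is preferable at such sample sizes when a good one is available. We have not optimized the constants in part (iii). Finally, Theorem~\ref{thm:sharp} concerns the full class of transferable statistics, which is the class covered by Guan's theorem. Its first construction is essentially the least-squares statistic with a binary feature and a single outlier. We do not know whether the least-squares statistic also attains the term $\delta_2$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We give one construction for each term of $\delta$. Both are modeled on the product-free sets of \citet{Ked97} and the related examples in \citet{Ebe16}.

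Let ${\rm Hyp}(N;k,m)$ be the law of the overlap between a fixed $k$-subset and a uniformly random $m$-subset of a set of size $N$. Such a variable is distributed as a sum of independent Bernoulli variables \citep{VM82}. If $1\le k,m\le2N/3$, its mean $M=km/N$ and its variance $V=M(N-k)(N-m)/\{N(N-1)\}$ satisfy $M/9\le V\le M$.

\begin{lemma}\label{lem:hyp}
There are absolute constants $c_0\in(0,1)$ and $L_0\ge2$ such that, if $K\sim{\rm Hyp}(N;k,m)$ with $1\le k,m\le2N/3$ and $L\ge L_0$, then
\[
\bP\big[K\le M-c_0\min\{M,\sqrt{LM}\}\big]\ge e^{-L}.
\]
\end{lemma}

\begin{proof}
If $M\le1/2$, then $\bP[K=0]\ge1/2$, which suffices. Otherwise $V\ge1/18$. Let $\psi(t)=\log\bE e^{t(M-K)}$, and let $p_i$ be the Bernoulli parameters. Then $\psi(0)=\psi'(0)=0$, and for $t\ge0$,
\[
\psi''(t)=\sum_i\frac{p_i(1-p_i)e^{-t}}{(1-p_i+p_ie^{-t})^2}\in[e^{-t}V,e^tV].
\]
Take $t=\min\{1,\sqrt{L/(30V)}\}$, so that $1/18\le t^2V\le L/30$. Then $\psi(t)\ge t^2V/6\ge1/108$ and $\psi(2t)\le15t^2V\le L/2$. The Paley--Zygmund inequality for $e^{t(M-K)}$ gives
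\[
\bP\Big[M-K\ge\frac{\psi(t)}{2t}\Big]\ge(1-e^{-\psi(t)/2})^2e^{2\psi(t)-\psi(2t)}\ge(1-e^{-1/216})^2e^{-L/2}.
\]
The right side is at least $e^{-L}$ if $L_0$ is large enough. Finally, $\psi(t)/(2t)\ge tV/12\ge c_0\min\{M,\sqrt{LM}\}$ for a suitable $c_0$.
\end{proof}

In both constructions there are no covariates, and $\eps$ is uniform on the set $\Omega$ of arrangements of the values $1,\ldots,n$. For a function $f$ on $\Omega$, write $\bar f(\eps)=\sum_\pi\mu(\pi)f(\eps_\pi)$.

\begin{lemma}\label{lem:thin}
Let $\mu$ be symmetric and let $f:\Omega\to[0,1]$. Let $G_0$ be a subgroup with $\mu(\pi h)=\mu(\pi)$ and $f(\eps_h)=f(\eps)$ for all $h\in G_0$. Suppose that $s=\bE f(\eps)\ge2.4\alpha$, and that $\bar f\le(1-\kappa)s$ wherever $f>0$, for some $0<\kappa\le1/6$. Then some statistic satisfying Condition~\ref{cond:transfer} has
\[
\liminf_{B\to\infty}\bP_{H_0}[\pv\le\alpha]\ge2\alpha(1+\kappa/2)-1/|G_0| .
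\]
\end{lemma}

\begin{proof}
Choose $\vartheta\le1$ with $\vartheta s=2\alpha/(1-\kappa/2)$. The orbits of $G_0$ in $\Omega$ have size $|G_0|$, and $f$ is constant on each. Form a set $E$ by taking $\lfloor\vartheta f|G_0|\rfloor$ points from each orbit. Then $\bP[\eps\in E]\ge\vartheta s-1/|G_0|$. Averaging over $h\in G_0$ and using $\mu(\pi h)=\mu(\pi)$, we find that for $\eps\in E$,
\[
\sum_\pi\mu(\pi)\one_E(\eps_\pi)\le\vartheta\bar f(\eps)\le\frac{2\alpha(1-\kappa)}{1-\kappa/2}<2\alpha .
\]
The statistic $T(\pi_1,\pi_2;\eps)=\one_E(\eps_{\pi_1^{-1}})$ satisfies Condition~\ref{cond:transfer}. For $\eps\in E$ it gives $\omega_b=\frac12\one_E(\eps_{\pi_b^{-1}})$, whose mean is below $\alpha$ by the last display and the symmetry of $\mu$. The law of large numbers finishes the proof.
\end{proof}

\paragraph{The term $\delta_1$.}
Let $J=\{1,\ldots,k\}$ with $k=\lceil3\alpha n\rceil\le4\alpha n$, and let $G_0$ consist of the even permutations that fix $J$ pointwise. Put $K(\pi)=|\pi(J)\cap J|$. Composing with a transposition outside $J$ changes the parity of $\pi$ but not $K(\pi)$. So $K\sim{\rm Hyp}(n;k,k)$ under the uniform law on $\An$, with mean $M=k^2/n\le16\alpha^2n$. Set
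\[
L=L_0+\log(1/q),\qquad d=c_0\min\{M,\sqrt{LM}\}.
\]
Let $\mu_1$ be uniform on $\{\pi\in\An:K(\pi)\le M-d\}$, and let $\mu=w\mu_1+(1-w){\rm Unif}(\An)$ with $w=e^{-L_0}/2$. By Lemma~\ref{lem:hyp}, the density of $\mu$ is at most $1/(2q)+1\le1/q$. Since $K(\pi^{-1})=K(\pi)$, the law $\mu$ is $q$-filtered. It also satisfies $\mu(\pi h)=\mu(\pi)$ for $h\in G_0$.

Let $f$ indicate that the value $1$ occupies a position in $J$, so that $s=k/n\ge3\alpha$. If that position is $j\in J$, then $\bar f=\mu\{\pi:j\in\pi(J)\}$. This does not depend on $j\in J$, because the even permutations preserving $J$ act transitively on $J$ and leave $\mu$ invariant under left multiplication. Therefore
\[
\bar f=\frac{\bE_\mu K}k\le\frac{M-wd}k=\Big(1-\frac{wd}M\Big)s .
\]
As $L\ge\log(2/q)$, we have $d/M\ge c_0\min(1,\delta_1/4)$. So Lemma~\ref{lem:thin} applies with $\kappa$ at least an absolute constant times $\min(1,\delta_1)$.

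\paragraph{The term $\delta_2$.}
Let $L_1\ge\max(L_0,400/c_0^2)$ be a large absolute constant. If $\alpha n<2L_1$, then $\delta_1\ge1$ for large $n$, and the first construction already suffices. Suppose that $\alpha n\ge2L_1$. If $\alpha qn<L_1$, increase $q$ to $L_1/(\alpha n)\le1/2$. This shrinks the class of $q$-filtered laws and leaves $\delta_2\ge L_1^{-1/2}$, so it changes $\min(1,\delta_2)$ by a bounded factor. We may thus assume that $\alpha qn\ge L_1$.

Let $J=\{2,\ldots,k+1\}$ with $k=\lceil qn\rceil$. Let $\mu$ be the equal mixture of the uniform laws on
\[
\{\pi\in\An:\pi(1)\in J\}\qquad\text{and}\qquad\{\pi\in\An:\pi^{-1}(1)\in J\}.
\]
This law is symmetric and has density at most $n/k\le1/q$. Let $G_0$ consist of the even permutations that fix $J\cup\{1\}$ pointwise. Then $\mu(\pi h)=\mu(\pi)$ for $h\in G_0$. Put $m=\lceil5\alpha n\rceil$ and $r=m/n$, so that $5\alpha\le r\le6\alpha\le0.3$. Define
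\[
\zeta_i=\one\{\eps_i\le m\},\qquad K=\sum_{i\in J}\zeta_i,\qquad X=\zeta_1-r,\qquad Y=K/k-r .
\]
Then $K$ has mean $M=kr\in[L_1,12\alpha qn]$. Also $\bE Y=0$ and $\bE Y^2\le r/k$.

We first compute $\bar f$ when $f$ is a function of $(\zeta_1,K)$ with mean $s$. The parity constraint does not affect the law of the pattern $\zeta_\pi$ under either component of $\mu$. Indeed, we can multiply $\pi$ on the left by a transposition of two positions outside $J\cup\{1\}$ at which $\zeta$ agrees.
\begin{itemize}
\item Under the first component, the first entry of $\zeta_\pi$ equals $1$ with probability $K/k=r+Y$, and the other entries are uniformly arranged. The mean of $f(\eps_\pi)$ is therefore $s+Y\bE(fX)/\{r(1-r)\}$.
\item Under the second component, $\zeta_1$ moves to a uniformly chosen position $i\in J$, and the other entries are uniformly arranged. Since $\bE\{f\cdot(\zeta_i-r)\}=\bE(fY)$ for each $i\in J$, the mean of $f(\eps_\pi)$ is $s+X\bE(fY)/\{r(1-r)\}$.
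\end{itemize}
Hence
\begin{equation}\label{eq:lowrank}
\bar f-s=\frac{Y\,\bE(fX)+X\,\bE(fY)}{2r(1-r)}.
\end{equation}

Next we choose $f$. Given $\zeta_1=1$, we have $K\sim{\rm Hyp}(n-1;k,m-1)$, with mean in $[M/2,M]$ and variance at least $M/18$. By the Berry--Esseen theorem for independent summands, $\bP[Y\le0\mid\zeta_1=1]\ge0.48$ once $L_1$ is large enough. Given $\zeta_1=0$, we have $K\sim{\rm Hyp}(n-1;k,m)$, with mean in $[M,M+1]$. Set
\[
L=L_1+\log(1/\alpha),\qquad d=c_0\min\{M,\sqrt{LM}\},\qquad\tau=d/(2k).
\]
Then $d\ge c_0\sqrt{L_1M}\ge20\sqrt M$, so $\tau\ge10\sqrt{r/k}$ and $M+1-d\le M-d/2$. Lemma~\ref{lem:hyp} now gives
\[
\bP[\zeta_1=0,\ Y\le-\tau]\ge0.7e^{-L}\ge c_1r,\qquad\text{where }c_1=0.1e^{-L_1}.
\]
Let
\[
f=\one\{\zeta_1=1,\ Y\le0\}+\vartheta_0\one\{\zeta_1=0,\ Y\le-\tau\},
\]
with $\vartheta_0\in(0,1]$ chosen so that the second term has mean $c_1r$. This function is invariant under $G_0$, and $2.4\alpha\le0.48r\le s\le1.1r$. Moreover,
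\begin{gather*}
\bE(fX)\ge0.48r(1-r)-c_1r^2\ge0.3r,\qquad\bE(fY)\le-c_1r\tau,\\
|\bE(fY)|\le\sqrt{1.1r\cdot r/k}\le0.06\tau,
\end{gather*}
where the last line uses the Cauchy--Schwarz inequality.

Substitute these bounds into eq.~\eqref{eq:lowrank}. On $\{\zeta_1=1,Y\le0\}$ we get $\bar f-s\le-c_1\tau/2$. On $\{\zeta_1=0,Y\le-\tau\}$ the numerator is at most $-0.3r\tau+0.06r\tau$, so $\bar f-s\le-0.12\tau$. Thus $\bar f\le(1-\kappa)s$ wherever $f>0$, with
\[
\kappa=\frac{c_1\tau}{2.2r}=\frac{c_1d}{4.4M}\ge\frac{c_0c_1}{4.4}\min\Big(1,\frac{\delta_2}{\sqrt{12}}\Big).
\]

\paragraph{Conclusion.}
Since $\max(\delta_1,\delta_2)\ge\delta/2$, one of the two constructions satisfies Lemma~\ref{lem:thin} with $\kappa$ at least an absolute constant times $\min(\delta,1)$. We have $\alpha\min(\delta,1)\ge1/n$, while $|G_0|\ge\lfloor n/3\rfloor!/2$ for large $n$. The term $1/|G_0|$ is therefore negligible for $n\ge n_0$, and the theorem follows.\qed

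\subsection{Proof of Proposition~\ref{prop:blocks}}

Let $G$ be the product of the alternating groups of the blocks, and write $\pi=(\pi^{(1)},\pi^{(2)},\ldots)$ for the permutation before the random inversion. An irreducible representation of $G$ is a tensor product $\rho=\rho_1\otimes\rho_2\otimes\cdots$. If $\rho$ is nontrivial, let $j$ be the last index with $\rho_j$ nontrivial. Then
\[
\bE\rho(\pi)=\bE\Big[\rho_1(\pi^{(1)})\otimes\cdots\otimes\rho_{j-1}(\pi^{(j-1)})\otimes\bE\{\rho_j(\pi^{(j)})\mid\pi^{(1)},\ldots,\pi^{(j-1)}\}\Big].
\]
The first $j-1$ factors are unitary. By eq.~\eqref{eq:parseval} and eq.~\eqref{eq:dims} for block $j$, the last factor has operator norm at most $\sqrt{(1-q)/\{q(m-1)\}}$. The matrix $\hat\mu(\rho)$ is the Hermitian part of $\bE\rho(\pi)$, so it obeys the same bound.\qed

\subsection{Proof of Proposition~\ref{prop:power}}

Fix $\pi_b=\pi$ with $R(\pi)\ge t$. Let $u=(I-H^{ZZ_\pi})x$ and $v=(I-H^{ZZ_\pi})x_\pi$. Reordering rows shows that $c(\pi^{-1})=\|(I-H^{xZZ_\pi})x_\pi\|_2^2$, so both vectors are nonzero. Let $u_1$ and $v_1$ be their normalizations, and let $\chi=u_1^\top v_1$. Then
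\[
T_{0b}-T_{b0}=(u_1^\top y)^2-(v_1^\top y)^2,\qquad c(\pi)=\|u\|_2^2(1-\chi^2).
\]
Moreover, $u_1^\top y=\beta\|u\|_2+u_1^\top\eps$ and $v_1^\top y=\beta\chi\|u\|_2+v_1^\top\eps$. Because $\|u\|_2\le\|\tilde x\|_2$,
\[
\|u\|_2(1-|\chi|)\ge\frac{c(\pi)}{2\|u\|_2}\ge\frac{t\|\tilde x\|_2}2 .
\]
Hence $\omega_b=0$ unless $|u_1^\top\eps|+|v_1^\top\eps|\ge t|\beta|\|\tilde x\|_2/2$. The left side has second moment at most $4\sigma^2$, so $\bE\omega_b\le16\sigma^2/(t^2\beta^2\|\tilde x\|_2^2)$. Finally, $\pv>\alpha$ implies $\sum_b\omega_b>\alpha(B+1)-1\ge\alpha B/2$. Markov's inequality gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:alltests}}

Let $J=\{1,\ldots,k\}$ with $k=\lceil2\alpha n\rceil\le3\alpha n\le n/4$. Let $x$ be the indicator of $J$, and let the columns of $Z$ span the vectors that are supported on $J$ and sum to zero. If $\pi(J)\cap J=\emptyset$, then $x$ is orthogonal to $(x_\pi,Z,Z_\pi)$, and the same holds for $\pi^{-1}$. So $R(\pi)=1$. The fraction of even permutations with this property is
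\[
\prod_{i=0}^{k-1}\Big(1-\frac k{n-i}\Big)\ge\Big(1-\frac k{n-k}\Big)^k\ge e^{-2k^2/n}\ge e^{-18\alpha^2n}.
\]
Now fix $\beta$ and an exchangeable $\eps$. Let $j$ be uniform on $[n]$ and independent of $\eps$. The vector $y=\eps+k\beta e_j$ is exchangeable, so a valid test rejects it with probability at most $\alpha$. For each $j\in J$ we have $k\beta e_j=x\beta+Z\theta_j$ for some $\theta_j$. The powers at $(\beta,\theta_j)$, $j\in J$, therefore sum to at most $\alpha n$. One of them is at most $\alpha n/k\le1/2$.\qed

\subsection{Proof of Corollary~\ref{cor:CI}}

The response $y-x\beta$ satisfies $H_0$, so the coverage bounds follow from Theorem~\ref{thm:main}. When $y$ is replaced by $y-x\beta'$, the statistic $T_{b0}$ does not change, while $T_{0b}$ is quadratic in $\beta'$ with leading coefficient $c(\pi_b)$. If every $c(\pi_b)$ is positive, then all $\omega_b$ vanish for large $|\beta'|$. For such $\beta'$ we have $\pv(\beta')=1/(B+1)\le\alpha$, so ${\rm CI}_\alpha$ is bounded.\qed

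\end{document}
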